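# The Price of Truncation in Bayesian Sequential Joint Symbol Decoding and Noise Power Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal schemes of Reinhard, Fauß and Zoubir for sequential joint detection and estimation take at most $N$ samples. We determine how much is gained by lifting this restriction in their communications model, where one of $M$ real symbols is observed in Gaussian noise whose power has an inverse gamma prior with shape $a>2$. The permitted error probabilities are fixed, and the permitted mean-squared errors are proportional to $\varepsilon\to0$. If $\liminf\varepsilon N$ exceeds an explicit threshold, truncation raises the minimal expected run-length by $(C_\star+o(1))\,\varepsilon^{-2}N^{1-a}$, however fast $N$ grows. The constant $C_\star$ is explicit and the threshold is sharp. For $a<3$, staying within a fixed number of samples of the untruncated optimum therefore requires a horizon of order $\varepsilon^{-2/(a-1)}$, although the run-length is only of order $1/\varepsilon$. We also prove a lower bound on the run-length of every scheme, which is attained to second order whenever $\liminf\varepsilon N$ exceeds the threshold for feasibility. It contains a term of order $\varepsilon^{-1/3}$ that no choice of the horizon removes.

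**Keywords:** Joint detection and estimation; Multiple hypotheses; Second-order asymptotics; Sequential analysis; Truncation

**Subject Classifications:** 62L10; 62L12; 62L15; 62C10.

## 1. Introduction

A receiver often has to decode a symbol and measure the noise power from the same observations. Reinhard, Fauß and Zoubir (2020) treat this task as an instance of sequential joint detection and estimation under multiple hypotheses. They minimize the expected run-length subject to a bound on the error probability and a bound on the mean-squared error (MSE) under each hypothesis. Their design uses backward induction, so it needs a finite horizon $N$, and they advise making $N$ as large as one can afford. This leaves open how much a larger horizon can save, and what limit remains when the horizon is removed.

The answer depends on a feature of their formulation: an estimation error counts only when the decision is correct. It therefore pays to spend the permitted detection errors on the largest noise powers. This can be seen in their example with four-level amplitude shift keying (4-ASK), where the optimal policy announces the opposite symbol on a large part of the state space.

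To be wrong on purpose, however, a scheme must rule out at least one symbol. If the noise power is of order $N$ or larger, $N$ samples do not suffice to do this reliably. A truncated scheme is then sometimes right by accident, and it is charged a very large estimation error. We show that these rare events determine the price of truncation once the horizon exceeds an explicit threshold.

### 1.1. State of the Art

Moustakides et al. (2012) showed how detection power can be traded for estimation accuracy. The sequential problem with individual constraints was solved by dynamic programming in Reinhard et al. (2018, 2020). Reinhard et al. (2021) proposed an untruncated rule and studied its first-order optimality when all error levels tend to zero. For a recent survey, see Reinhard and Zoubir (2026). We know of no earlier rate for the effect of the horizon in this problem, and of no second-order expansion of its optimal run-length.

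For general Bayes problems, Ray (1965) bounds the maximal sample size of optimal procedures, and Novikov (2010) passes from truncated to untruncated problems. In pure Bayes sequential estimation, the first-order theory is due to Bickel and Yahav (1968). Under regularity conditions, the next term there amounts to a bounded number of samples (Alvo, 1977; Woodroofe, 1981). In our problem it is unbounded.

Several ingredients of our analysis have precedents.

- The cube-root scaling comes from the test of Chernoff (1961) for the sign of a drift. Bickel and Yahav (1972) studied the corresponding Brownian approximation.
- Trimming the hardest instances, and screening them at geometrically spaced times, appear in the first-order results of Huang, Hou and Tan (2026) on best-arm identification with abstention.
- Naming a false hypothesis is known as antidistinguishability. Its solution by minimum likelihood is described by Mishra, Nussbaum and Wilde (2023).
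- Our constructions use two-stage sampling in the manner of Stein (1945).

### 1.2. Contributions and Outline

We consider $M$-ary ASK with an inverse gamma prior of shape $a>2$. The detection levels are fixed, and the MSE levels are proportional to $\varepsilon\to0$. Let $V_N$ be the minimal expected run-length with horizon $N$. With explicit constants $K_1<K_2$ and $C_\star$, we prove the following.

1. If $N$ is finite and $\liminf\varepsilon N>K_2$, then $V_N-V_\infty\sim C_\star\varepsilon^{-2}N^{1-a}$. This holds even when the difference tends to zero. If instead $\varepsilon N$ converges to a point of $(K_1,K_2)$, the difference is of order $1/\varepsilon$ (Theorem 5.2).
2. If $\liminf\varepsilon N>K_1$, then $V_N$ has an expansion with terms of orders $\varepsilon^{-1}$, $\varepsilon^{-1/3}$ and $\varepsilon^{-2}N^{1-a}$. If $\limsup\varepsilon N<K_1$, the constraints cannot be met for small $\varepsilon$ (Theorem 5.1).
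3. For fixed $\Delta>0$, the smallest horizon that costs at most $\Delta$ samples is determined up to a factor $1+o(1)$ (Corollary 5.1).

Section 2 states the problem. Section 3 isolates two auxiliary problems, and Section 4 uses them to analyze the unconstrained cost. Section 5 contains the main results, whose constants are evaluated for the 4-ASK example in Section 6. The longer proofs are in the appendices.

## 2. Problem Formulation

We observe a sequence $(X_n)_{n\ge1}$ generated under one of the hypotheses
$$
\mathrm H_m:\quad X_n=A_m+\sqrt{\Theta}\,Z_n,\qquad m=1,\dots,M .
$$
The $Z_n$ are standard normal. The hypothesis, the noise power $\Theta$ and all $Z_n$ are independent.

### 2.1. Assumptions and Notation

**A1** There are $M\ge2$ symbols $A_1<\dots<A_M$, with prior probabilities $p_m>0$. Their smallest distance is $d$, and $D=A_M-A_1$.

**A2** The density of $\Theta$ is $f(\theta)=C_0\theta^{-a-1}e^{-b/\theta}$, where $a>2$, $b>0$ and $C_0=b^a/\Gamma(a)$.

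**A3** The detection levels $\bar\alpha^m\in(0,1)$ are fixed. The estimation levels are $\bar\beta^m=\varepsilon B_m$, with fixed $B_m>0$.

The condition $a>2$ is the second-moment assumption of Reinhard et al. (2020). All limits are taken as $\varepsilon\to0$. The horizon $N\in\mathbb N\cup\{\infty\}$ may depend on $\varepsilon$, and we set
$$
n_0=2a-2,\qquad \bar N=N+n_0 .
$$
The symbols $P_m$ and $\mathsf E_m$ refer to $\mathrm H_m$, and $\mathsf E[Y;\mathcal A]$ means $\mathsf E[Y\mathbf 1_{\mathcal A}]$. The mean and the unbiased variance of the first $n$ observations are $\bar X_n$ and $s_n^2$. The letter $C$ denotes positive constants that do not depend on $\varepsilon$ and may change from line to line.

We use three standard bounds without further comment:
$$
P\bigl(|\chi^2_\nu/\nu-1|\ge z\bigr)\le2e^{-\nu z^2/8}\quad(0<z\le1),
$$
$$
P\Bigl(\sup_{n\ge x}|\bar Z_n|\ge z\Bigr)\le2e^{-xz^2/2},\qquad
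\mathsf E[\Theta^i;\Theta>x]\le Cx^{i-a}\quad(i=0,1,2).
$$
The second is the maximal inequality for the exponential martingale.

### 2.2. Performance Measures

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and an independent uniform variable. A policy consists of an integrable stopping time $1\le\tau\le N$, a decision $\delta$ and estimators $\hat\theta_m$, where $\delta$ and $\hat\theta_m$ are $\mathcal F_\tau$-measurable. Its errors are
$$
\alpha^m=P_m(\delta\ne m),\qquad \beta^m=\mathsf E_m\bigl[(\hat\theta_m-\Theta)^2;\delta=m\bigr].
$$

### 2.3. Formulation as an Optimization Problem

The quantity of interest is
$$
V_N=\inf\bigl\{\mathsf E[\tau]:\ \alpha^m\le\bar\alpha^m,\ \beta^m\le\bar\beta^m\text{ for all }m\bigr\},\tag{2.1}
$$
with $\inf\emptyset=\infty$. As in Reinhard et al. (2020), we first study the unconstrained cost
$$
J_N(\lambda,\mu)=\inf\Bigl\{\mathsf E[\tau]+\sum_mp_m(\lambda_m\alpha^m+\mu_m\beta^m)\Bigr\}.\tag{2.2}
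$$
Along a sequence $\varepsilon\to0$, we call $(\lambda,\mu,N)$ *regular* if every $\varepsilon\lambda_m$ and every $\varepsilon^2\mu_m$ converges in $(0,\infty)$, and $\varepsilon N$ converges in $(0,\infty]$.

## 3. Reduction to Two Auxiliary Problems

The estimators can be eliminated by a conjugacy identity of the kind used by Woodroofe (1981).

**Lemma 3.1.** *For given $\tau$ and $\delta$, the smallest possible value of $\beta^m$ is*
$$
\mathsf E_m\Bigl[\frac{2\Theta^2}{\tau+n_0};\delta=m\Bigr].
$$

*Proof.* The posterior mean is the best estimator. Given $\mathrm H_m$ and $\mathcal F_n$, the law of $\Theta$ is inverse gamma with shape $a+n/2$. Its variance equals its second moment divided by $a+n/2-1=(n+n_0)/2$. Integrate over $\{\tau=n,\delta=m\}$ and sum over $n$. ∎

From now on, all policies use posterior means. For positive coefficients, put $r_m=\sqrt{2\mu_m}$. Then $J_N=\inf\mathsf E[\Lambda]$, where under $\mathrm H_m$
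$$
\Lambda=\tau+\lambda_m\mathbf 1_{\{\delta\ne m\}}+\frac{r_m^2\Theta^2}{\tau+n_0}\mathbf 1_{\{\delta=m\}}.\tag{3.1}
$$
Up to the constant $n_0$, the least cost of a correct decision at noise power $\theta$ is described by
$$
c_m(\theta)=\min_{0<x\le\bar N}\Bigl(x+\frac{r_m^2\theta^2}{x}\Bigr).
$$
The minimum is attained at $x=\min\{r_m\theta,\bar N\}$. The function $c_m$ is increasing and convex, with $c_m(0+)=0$ and
$$
c_m'(\theta)=2r_m\max\{1,r_m\theta/\bar N\}.
$$
Define $y_m$ by $c_m(y_m)=\lambda_m$. Above this noise power, a wrong decision is the cheaper one. Along a regular sequence, $y_m$ converges in $(0,\infty)$.

For a stopping time $\sigma$ with values in $\mathbb N\cup\{\infty\}$, and for $n\le N$, let
$$
G_m(\sigma)=\bigl(\sigma+(\lambda_m-c_m(\Theta))^+\bigr)\mathbf 1_{\{\sigma<\infty\}}+(c_m(\Theta)-\lambda_m)^+\mathbf 1_{\{\sigma=\infty\}},
$$
$$
e_m(n)=n+n_0+\frac{r_m^2\Theta^2}{n+n_0}-c_m(\Theta)\ \ge0 .
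$$
Take $\sigma=\tau$ on $\{\delta\neq m\}$ and $\sigma=\infty$ otherwise. Under $\mathrm H_m$, (3.1) becomes
$$
\Lambda=\min\{c_m(\Theta),\lambda_m\}+G_m(\sigma)+(e_m(\tau)-n_0)\mathbf 1_{\{\delta=m\}}.\tag{3.2}
$$

### 3.1. Screening the Noise Power

Minimizing $\mathsf E_m[G_m(\sigma)]$ amounts to testing whether $\Theta>y_m$. Samples are charged only if the run is abandoned, since otherwise they are reused for estimation.

The limiting problem concerns a Brownian motion with drift $u$ and unit variance. Its value is the universal constant
$$
\kappa=\inf_S\int_{-\infty}^{\infty}\mathsf E_u\bigl[(S+u^-)\mathbf 1_{\{S<\infty\}}+u^+\mathbf 1_{\{S=\infty\}}\bigr]\,\mathrm du,\tag{3.3}
$$
where $S$ ranges over randomized stopping times in $[0,\infty]$. Put
$$
R^m=\kappa f(y_m)\bigl(4y_m^4c_m'(y_m)\bigr)^{1/3},\qquad R=\sum_mp_mR^m,
$$
and let $n_1=\lceil\varepsilon^{-1/4}\rceil$ and $n_2=\lceil\varepsilon^{-3/4}\rceil$.

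**Lemma 3.2.** *It holds that $1.24<\frac32\mathsf E|Z_1|^{4/3}\le\kappa<\infty$. Along a regular sequence, the following hold for every $m$.*

*(i) Uniformly over all stopping times $\sigma$, $\ \mathsf E_m[G_m(\sigma);\Theta\le2y_m]\ge(1-o(1))R^m$.*

*(ii) There are stopping times $\sigma_m$ with values in $[n_1,n_2]\cup\{\infty\}$ such that $\mathsf E_m[G_m(\sigma_m)]\le(1+o(1))R^m$.*

The proof is in Appendix A.

### 3.2. Excluding a Symbol

Let $\varphi_v$ be the centered normal density with variance $v$. For positive weights $w=(w_1,\dots,w_M)$, define
$$
\psi_w(v)=\int\min_m\,w_m\varphi_v(x-A_m)\,\mathrm dx,\qquad W(w)=C_0\int_0^\infty v^{1-a}\psi_w(v)\,\mathrm dv .\tag{3.4}
$$
For unit weights, the minimum is attained at the farthest symbol, so that $\psi_w(v)=P(4vZ_1^2>D^2)$. Fubini's theorem then gives
$$
W(1,\dots,1)=\frac{b^a\,\Gamma(a-3/2)}{\sqrt\pi\,(a-2)\,\Gamma(a)}\Bigl(\frac8{D^2}\Bigr)^{a-2}.\tag{3.5}
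$$
Both $\psi_w$ and $W$ are monotone and homogeneous of degree one in $w$. Hence they are positive, finite and continuous in $w$. From now on,
$$
w_m=p_mr_m^2,\qquad T=W(w)\,N^{1-a},
$$
with $T=0$ for $N=\infty$. Along a regular sequence, $R$ has order $\varepsilon^{-1/3}$ and $T$ has order $\varepsilon^{-2}N^{1-a}$. Both are $o(1/\varepsilon)$, because $a>2$.

**Lemma 3.3.** *Let $N$ be finite.*

*(i) Every $\mathcal F_N$-measurable decision satisfies $\sum_mw_mP_m(\delta=m\mid\Theta=\theta)\ge\psi_w(\theta/N)$ for all $\theta>0$.*

*(ii) Along a regular sequence, there are $\mathcal F_N$-measurable decisions $\delta^-$ with*
$$
\bar N^{-1}\sum_mw_m\mathsf E_m[\Theta^2;\delta^-=m]=(1+o(1))\,T .
$$

The proof is in Appendix B.

## 4. Properties of the Cost Function

Let $J_N^0=\sum_mp_m\mathsf E[\min\{c_m(\Theta),\lambda_m\}]$. The two auxiliary problems concern different noise powers: screening concerns those near $y_m$, and exclusion those of order $N$. Their costs add.

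**Theorem 4.1.** *Along a regular sequence, $J_N=J_N^0+(1+o(1))(R+T)$.*

The proof is in Appendix C. When $T=o(R)$, this expansion is too coarse to show the effect of the horizon. The next result compares truncated and untruncated policies directly, so that the screening cost cancels.

**Theorem 4.2.** *Consider a regular sequence with finite $N$ and $\lim\lambda_m/N<2$ for all $m$. Then*
$$
J_N(\lambda,\mu)-J_\infty(\lambda,\mu)=(1+o(1))\,T .
$$

The proof is in Appendix D.

## 5. The Optimal Run-Length and the Choice of the Horizon

We now return to (2.1). Define the quantile $q_m$ by $P(\Theta>q_m)=\bar\alpha^m$, and let
$$
\varrho_m=\frac{2\,\mathsf E[\Theta;\Theta\le q_m]}{B_m},\qquad
K_1=\max_m\frac{2\,\mathsf E[\Theta^2;\Theta\le q_m]}{B_m},\qquad
K_2=\max_m\varrho_mq_m .
$$
Clearly $K_1<K_2$. If $\varepsilon\bar N>K_1$, the equation
$$
\mathsf E\Bigl[\frac{2\Theta^2}{\min\{r_m^\circ\Theta,\bar N\}};\Theta\le q_m\Bigr]=\bar\beta^m\tag{5.1}
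$$
has a unique solution $r_m^\circ>0$. Indeed, its left side decreases continuously and strictly from $\infty$ to $2\mathsf E[\Theta^2;\Theta\le q_m]/\bar N$. If $\varepsilon\bar N\ge K_2$, the solution is $r_m^\circ=\varrho_m/\varepsilon$. Set
$$
\begin{aligned}
F_N&=\sum_mp_m\,\mathsf E\bigl[\min\{r_m^\circ\Theta,\bar N\};\Theta\le q_m\bigr],\\
R_N&=2\kappa\sum_mp_mf(q_m)\,q_m^{4/3}\bigl(r_m^\circ\max\{1,r_m^\circ q_m/\bar N\}\bigr)^{1/3},\\
T_N&=W\bigl(p_1(r_1^\circ)^2,\dots,p_M(r_M^\circ)^2\bigr)\,N^{1-a}.
\end{aligned}
$$

### 5.1. A Sharp Lower Bound

**Theorem 5.1.** *Assume A1–A3. If $\varepsilon\bar N<K_1$, no policy meets the constraints. If $\liminf\varepsilon N>K_1$, where $N=\infty$ is allowed, then*
$$
V_N=F_N+(1+o(1))(R_N+T_N).
$$
*In particular,*
$$
V_\infty=\frac1{2\varepsilon}\sum_mp_mB_m\varrho_m^2+\frac{2\kappa+o(1)}{\varepsilon^{1/3}}\sum_mp_mf(q_m)\,q_m^{4/3}\varrho_m^{1/3}.\tag{5.2}
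$$

The proof is in Appendix E. No scheme, with or without a horizon, can improve on (5.2).

### 5.2. The Price of Truncation

Let $C_\star=W(p_1\varrho_1^2,\dots,p_M\varrho_M^2)$.

**Theorem 5.2.** *Assume A1–A3, and let $N$ be finite.*

*(i) If $\liminf\varepsilon N>K_2$, then*
$$
V_N-V_\infty=(C_\star+o(1))\,\varepsilon^{-2}N^{1-a}.
$$

*(ii) If $\varepsilon N\to K\in(K_1,K_2)$, then $\varepsilon(V_N-V_\infty)$ has a finite positive limit.*

**Corollary 5.1.** *Assume A1–A3, and fix $\Delta>0$. The smallest horizon $N_\Delta$ with $V_{N_\Delta}\le V_\infty+\Delta$ satisfies*
$$
N_\Delta\sim\max\Bigl\{\frac{K_2}{\varepsilon},\ \Bigl(\frac{C_\star}{\Delta\,\varepsilon^2}\Bigr)^{1/(a-1)}\Bigr\}.
$$

Both statements are proved in Appendix F.

### 5.3. Discussion

Suppose that $N\sim K/\varepsilon$ with $K>K_2$. The price of truncation is then of order $\varepsilon^{a-3}$. It vanishes for $a>3$ and diverges for $a<3$. For $a<8/3$, it exceeds the screening cost and becomes the second term of the run-length.

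The policies of Reinhard et al. (2020) are nonrandomized functions of the time and the sufficient statistic. Our lower bounds on the run-length cover them as a special case. In fact, both classes have the same value. Feinberg and Piunovskiy (2002) show that, in a Borel Markov decision process with nonatomic initial and transition laws, nonrandomized Markov policies attain every achievable vector of finitely many expected total costs. This applies here if the statistic starts at $n=1$ and keeps evolving, at no cost, after stopping. Our proofs do not use this fact.

The results are asymptotic and concern the model A1–A2. They do not cover detection levels that tend to zero. The constant $\kappa$ is characterized by (3.3), but we do not have its numerical value. Theorem 5.2 and Corollary 5.1 do not involve $\kappa$.

## 6. Numerical Results

The 4-ASK example of Reinhard et al. (2020) has the equally likely symbols $-2,-1,1,2$, with $a=2.1$, $b=0.9$ and $\bar\alpha^m=0.05$. All hypotheses share one MSE level $\bar\beta$, so we take $B_m=1$ and $\varepsilon=\bar\beta$. Incomplete gamma functions and (3.5) give the following rounded values.

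| $q_m$ | $\varrho_m$ | $K_1$ | $K_2$ | $W(1,\dots,1)$ | $C_\star$ |
|---|---|---|---|---|---|
| 2.27 | 1.175 | 1.08 | 2.67 | 6.00 | 2.07 |

With rounded constants, and for $\liminf\bar\beta N>K_2$, the results of Section 5 read
$$
V_\infty\approx\frac{0.690}{\bar\beta}+\frac{0.255\,\kappa}{\bar\beta^{1/3}},\qquad
V_N-V_\infty\approx\frac{2.07}{\bar\beta^{2}N^{1.1}} .
$$
A horizon proportional to $1/\bar\beta$ thus costs on the order of $\bar\beta^{-0.9}$ samples, which is almost the order of the run-length itself. Losing at most one sample requires $N\approx1.94\,\bar\beta^{-20/11}$.

The published design uses $\bar\beta=0.15$ and $N=50$, and reports a simulated run-length of $6.43$. At these values, $F_N\approx4.60$ and $T_N\approx1.24$. The comparison is only indicative, since $\bar\beta$ is not small.

More than 65% of the integral defining $W$ comes from $v>50$. For $N=50$, this corresponds to $\Theta>2500$, an event of probability below $3\cdot10^{-8}$. A simulation with $10^6$ runs contains such a noise power with probability below 3%, so it cannot be expected to reveal this part of the price.

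## 7. Conclusions

For ASK decoding with an inverse gamma noise power, fixed detection levels and vanishing MSE levels, we have determined how far optimal truncated schemes can be improved. Above the threshold $K_2/\varepsilon$, removing the horizon saves asymptotically $C_\star\varepsilon^{-2}N^{1-a}$ samples. The saving comes from noise powers at which a truncated scheme cannot reliably exclude any symbol. What remains is the limit (5.2), whose cube-root term is the cost of deciding which runs to abandon.

## Appendix A. Proof of Lemma 3.2

**Rescaling.** We work under $\mathrm H_m$ and drop the index $m$. Put
$$
h=\bigl(2y^2/c'(y)\bigr)^{1/3},\qquad \ell=h\,c'(y).
$$
Then $\ell h^2=2y^2$, and $h$ and $\ell$ have orders $\varepsilon^{1/3}$ and $\varepsilon^{-2/3}$. Write $\Theta=y+hu$, and let
$$
g(u)=\frac{c(y+hu)-c(y)}{\ell},\qquad \omega(u)=\frac{f(y+hu)}{f(y)} .
$$
Integrals over $u$ are restricted to $y+hu>0$. We have $R^m=\kappa h\ell f(y)$ and $\mathsf E[G(\sigma)]=h\ell f(y)\,\mathcal R(\sigma/\ell)$, where
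$$
\mathcal R(S)=\int\mathsf E_u\bigl[(S+g^-(u))\mathbf 1_{\{S<\infty\}}+g^+(u)\mathbf 1_{\{S=\infty\}}\bigr]\,\omega(u)\,\mathrm du .\tag{A.1}
$$
The function $g$ is increasing and $g(0)=0$. Moreover, $g(u)\to u$ and $\omega(u)\to1$ locally uniformly. Since $c'(\theta)\le C(1+\theta)c'(y)$, $(1+\theta)f(\theta)$ is bounded and $\mathsf E[\Theta^2]<\infty$,
$$
\omega\le C,\qquad |g(u)|\,\omega(u)\le C|u|,\qquad \int\omega\le\frac Ch,\qquad\int|g|\,\omega\le\frac C{h^{2}}.\tag{A.2}
$$

For $t>0$ and $n=\lceil\ell t\rceil$, estimate $u$ by
$$
U_t=\frac1h\Bigl(\frac1n\sum_{i\le n}(X_i-A)^2-y\Bigr).
$$
Then $U_t-u=\Theta(\chi_n^2/n-1)/h$. If $x\ge|u|/2$, then $hx/\Theta\ge\min\{hx/(2y),1/4\}$. Therefore, for $x\ge|u|/2$ and $\ell t\ge n_1$,
$$
P_u(|U_t-u|\ge x)\le2e^{-tx^2/16}+2e^{-n_1/128}.\tag{A.3}
$$
We apply (A.3) at $O(\log(1/\varepsilon))$ times. By (A.2), its last term contributes $o(1)$ to all integrals below.

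Problem (3.3) has the form (A.1) with $g(u)=u$ and $\omega=1$. We call it the Brownian model, and there $U_t$ is the observed process divided by $t$. The first two bounds in (A.2) hold in this model, and (A.3) holds for all $t>0$ without its last term. The following steps apply to both models.

**A problem on a finite grid.** Fix $\eta\in(0,1)$ and $Q\ge1$, and let $I=\lceil2Q/\eta\rceil$. A *grid rule* is a randomized stopping time $j\in\{1,\dots,I,\infty\}$ for the sequence $U_\eta,U_{2\eta},\dots,U_{I\eta}$. We assign it the loss
$$
\Xi(j,u)=\bigl((j-1)\eta+g^-(u)\bigr)\mathbf 1_{\{j<\infty\}}+g^+(u)\mathbf 1_{\{j=\infty\}}
$$
and the risk $\int_{-Q}^Q\mathsf E_u[\Xi(j,u)]\,\omega(u)\,\mathrm du$. Let $\kappa(\eta,Q)<\infty$ be the infimum of this risk in the Brownian model.

For fixed $u$, the sums of $(X_i-A)^2$ between grid times are independent gamma variables. Their standardized densities converge locally uniformly to the normal density. By Scheffé's lemma, the law of $(U_\eta,\dots,U_{I\eta})$ converges in total variation to its Brownian counterpart. The loss is bounded for $|u|\le Q$. Hence the risk converges to the Brownian risk, uniformly over grid rules.

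**Lower bound.** Given $\sigma$, let $j$ be the smallest $i\in\{1,\dots,I\}$ with $\sigma\le\lceil\ell i\eta\rceil$, and let $j=\infty$ if there is none. If $j<\infty$, then $\sigma/\ell\ge(j-1)\eta$. If $j=\infty$ and $\sigma<\infty$, then $\sigma/\ell\ge2Q\ge g^+(u)$ for $|u|\le Q$ and small $\varepsilon$. Thus the loss in (A.1) is at least $\Xi(j,u)$ for $|u|\le Q$.

Given the block sums of squares, the blocks of observations are independent and uniform on spheres, whatever $u$ is. They can therefore be simulated, so some grid rule has the same law as $j$ for every $u$. Consequently, uniformly in $\sigma$,
$$
\mathsf E[G(\sigma);\Theta\le2y]\ge\bigl(\kappa(\eta,Q)-o(1)\bigr)h\ell f(y).\tag{A.4}
$$
The same argument, with Brownian bridges in place of spheres, gives $\kappa\ge\kappa(\eta,Q)$.

**Upper bound: large $|u|$.** Take a grid rule $j$ with Brownian risk at most $\kappa(\eta,Q)+\eta$. Set $j'=1$ if $U_\eta>Q/2$, set $j'=\infty$ if $U_\eta<-Q/2$, and set $j'=j$ otherwise.

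Suppose that $|U_\eta-u|<\max\{Q,|u|\}/2$. If $|U_\eta|>Q/2$, then $U_\eta$ has the sign of $u$, and $\Xi(j',u)=0$. Otherwise $|u|\le Q$ and $j'=j$. In all cases, $\Xi(j',u)\le3Q+|g(u)|$. By (A.2) and (A.3),
$$
\int\mathsf E_u[\Xi(j',u)]\,\omega\,\mathrm du\le\kappa(\eta,Q)+\eta+C\int(Q+|u|)\,e^{-\eta\max\{Q,|u|\}^2/64}\,\mathrm du+o(1).\tag{A.5}
$$
Choose $Q=Q(\eta)$ so large that the third term is at most $\eta$.

**Upper bound: early stopping.** The loss $\Xi$ does not charge for the first block, so we add a rule that can stop within it. Let $t_i=2^{-i}\eta$ for $0\le i\le i_1$, where $i_1$ is the last index with $\ell t_i\ge n_1$. Let $S_0$ be the smallest $t_i$ with $U_{t_i}\ge t_i^{-2/3}$, and let $S_0=\infty$ if there is none. In the Brownian model we use all $i\ge0$ and read $t_{i_1}$ as $0$. By the Borel–Cantelli lemma, only finitely many crossings occur there.

The constants below do not depend on $\eta$. For $u<0$, apply (A.3) with $x=t_i^{-2/3}+|u|$ to obtain
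$$
\int_{u<0}g^-(u)P_u(S_0<\infty)\,\omega\,\mathrm du\le C\sum_it_i^{-1}e^{-t_i^{-1/3}/16}+o(1)\le C\eta^{1/3}+o(1).\tag{A.6}
$$
For $u>0$, we use
$$
\min\{S_0,\eta\}\le t_{i_1}+\sum_{i=1}^{i_1}t_i\mathbf 1_{\{U_{t_i}<t_i^{-2/3}\}}.
$$
Bound the probability of the $i$-th event by one if $u\le2t_i^{-2/3}$, and by (A.3) with $x=u/2$ otherwise. Since $t_{i_1}\int\omega\le Cn_1/(\ell h)=o(1)$, this gives
$$
\int_{u>0}\mathsf E_u[\min\{S_0,\eta\}]\,\omega\,\mathrm du\le C\sum_it_i^{1/3}+o(1)\le C\eta^{1/3}+o(1).\tag{A.7}
$$

Now let $S=\min\{S_0,j'\eta\}$. Its loss in (A.1) is at most
$$
\Xi(j',u)+g^-(u)\mathbf 1_{\{S_0<\infty\}}+\min\{S_0,\eta\}\mathbf 1_{\{S<\infty\}}.
$$
For $u>0$, the third term is covered by (A.7). Its integral over $[-1,0]$ is at most $C\eta$. For $u<-1$, we have $g^-(u)\ge1/2$, so the third term is at most $2\eta$ times the sum of the first two. With (A.5) and (A.6), we get
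$$
\mathcal R(S)\le(1+2\eta)\,\kappa(\eta,Q(\eta))+C\eta^{1/3}+o(1).\tag{A.8}
$$

In the Brownian model, (A.8) holds without the $o(1)$ term. It shows that $\kappa<\infty$. Together with $\kappa(\eta,Q)\le\kappa$, it also shows that $\kappa(\eta,Q(\eta))\to\kappa$ as $\eta\to0$. Now (A.4) proves (i).

In the original model, $\sigma=\lceil\ell S\rceil$ is a stopping time, and the rounding adds at most $C/(\ell h)=o(1)$ to (A.8). The finite values of $\sigma$ lie between $n_1$ and $\lceil\ell I\eta\rceil$, and the latter is below $n_2$ for small $\varepsilon$. Since $\eta$ is arbitrary, (ii) follows.

**The lower bound on $\kappa$.** For $u>0$, the integrands of (3.3) at $u$ and $-u$ sum to at least
$$
\mathsf E_u[\min\{S,u\}]+uP_{-u}(S<\infty)\ge\int_0^u\bigl(P_u(S>t)+P_{-u}(S\le t)\bigr)\,\mathrm dt .
$$
By the Neyman–Pearson lemma, the last integrand is at least $P(|Z_1|>u\sqrt t)$. Hence $\kappa$ is at least the expected area of $\{(t,u):0<t<u<|Z_1|/\sqrt t\}$. This area equals $\frac32|Z_1|^{4/3}$. ∎

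## Appendix B. Proof of Lemma 3.3

Given $\Theta=\theta$, the mean $\bar X_N$ is sufficient for $m$ and has density $\varphi_{\theta/N}(x-A_m)$. Thus the probabilities $\pi_m(x)$ of deciding for $m$, given $\bar X_N=x$, do not depend on the hypothesis. They sum to one, so
$$
\int\sum_m\pi_m(x)\,w_m\varphi_{\theta/N}(x-A_m)\,\mathrm dx\ge\psi_w(\theta/N).
$$
This is (i).

For (ii), let $\tilde w=\lim\varepsilon^2w$, so that $\varepsilon^2N^{a-1}T\to W(\tilde w)$. For every measurable $\zeta\ge0$, substitution gives
$$
N^{a-2}\,\mathsf E[\Theta^2\zeta(\Theta/N)]=C_0\int_0^\infty v^{1-a}e^{-b/(Nv)}\zeta(v)\,\mathrm dv .\tag{B.1}
$$
Put $\hat v=s_N^2/N$, and let $\delta^-$ minimize $w_m\varphi_{\hat v}(\bar X_N-A_m)$ over $m$. Define
$$
\zeta_N(v)=\varepsilon^2\sum_mw_mP_m(\delta^-=m\mid\Theta=Nv).
$$
Given $\mathrm H_m$ and $\Theta=Nv$, the mean $\bar X_N$ has law $\mathcal N(A_m,v)$, and $\hat v=v\chi^2_{N-1}/(N-1)\to v$ in probability. The minimizer of $\tilde w_m\varphi_v(x-A_m)$ is unique for all but finitely many $x$. Hence $\zeta_N(v)\to\psi_{\tilde w}(v)$.

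Suppose that $\delta^-=m$ and $|\bar X_N-A_m|<d/4$. Comparison with any $j\ne m$ gives $d^2/(4\hat v)\le\log(w_j/w_m)\le C$. So $\delta^-=m$ implies that $|\bar X_N-A_m|\ge d/4$ or $\hat v\ge1/C$. Markov's inequality yields $\zeta_N(v)\le C\min\{1,v^a\}$. Dominated convergence in (B.1) proves (ii). ∎

## Appendix C. Proof of Theorem 4.1

**Lower bound.** Take any policy and use (3.2). Its last term is at least $-n_0$, and $n_0=o(R)$. By Lemma 3.2(i), the terms $G_m$ on the events $\{\Theta\le2y_m\}$ contribute at least $(1-o(1))R$.

If $N$ is finite, consider also $\{\Theta>\sqrt N\}$, which is disjoint from these events for small $\varepsilon$. On it, convexity gives $\lambda_m\le c_m(\Theta)\,y_m/\sqrt N$. Since $c_m(\Theta)\ge r_m^2\Theta^2/\bar N$,
$$
G_m(\sigma)\ge\Bigl(1-\frac{y_m}{\sqrt N}\Bigr)\frac{r_m^2\Theta^2}{\bar N}\mathbf 1_{\{\delta=m\}} .
$$
By Lemma 3.3(i), this event contributes at least
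$$
(1-o(1))\,\bar N^{-1}\mathsf E\bigl[\Theta^2\psi_w(\Theta/N);\Theta>\sqrt N\bigr].
$$
By (B.1) and Fatou's lemma, this is at least $(1-o(1))T$.

**Upper bound.** Take $n_1$ samples, and let $A_k$ be a symbol nearest to $\bar X_{n_1}$. Put $s^2=s_{n_1}^2$ and $y^*=2\max_my_m$. Set $\sigma=n_1$ if $s^2>y^*$. Otherwise set $\sigma=\sigma_k$, with $\sigma_k$ from Lemma 3.2(ii). Whether $\sigma$ is finite is known by time $n_2$, and $n_2\le N$ for small $\varepsilon$. The policy continues as follows.

- If $\sigma=\infty$, put $\hat\Theta=s_{n_2}^2$. Stop at $\tau=\min\{N,\max\{n_2,\lceil r_k\hat\Theta\rceil\}\}$ and decide for $k$.
- If $\sigma<\infty$, stop at $\tau=\min\{N,\max\{\sigma,\lceil n_1s^2\rceil\}\}$. If $\tau<N$, decide for a symbol farthest from $\bar X_\tau$. If $\tau=N$, use $\delta^-$.

Under $\mathrm H_m$, define
$$
\mathcal E=\{s^2\le y^*,\ k\ne m\}\cup\{s^2>y^*,\ \Theta\le y_m\}.
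$$
On $\mathcal E$, either $|s^2/\Theta-1|\ge1/2$ or $|\bar Z_{n_1}|\ge d/(2\sqrt{2y^*})$. Hence $P_m(\mathcal E)\le Ce^{-n_1/C}$. Outside $\mathcal E$, either $k=m$ and $\sigma=\sigma_m$, or $\sigma=n_1$ and $G_m(\sigma)=n_1$. It follows that
$$
\Lambda\le\min\{c_m(\Theta),\lambda_m\}+G_m(\sigma_m)+n_1+\Lambda_1+\Lambda_2+\Lambda_3+\Lambda_4,\tag{C.1}
$$
where
$$
\begin{aligned}
\Lambda_1&=(\tau+\lambda_m)\mathbf 1_{\mathcal E},&
\Lambda_2&=(\tau-\sigma)\mathbf 1_{\{\sigma<\infty\}},\\
\Lambda_3&=e_m(\tau)\mathbf 1_{\{\sigma=\infty,\,k=m\}},&
\Lambda_4&=\frac{r_m^2\Theta^2}{\tau+n_0}\mathbf 1_{\{\sigma<\infty,\,\delta=m\}}.
\end{aligned}
$$

*The terms $\Lambda_1$ and $\Lambda_2$.* Since $\mathsf E[\Theta^2]<\infty$, we have $\mathsf E_m[\tau^2]=O(\varepsilon^{-2})$. The Cauchy–Schwarz inequality gives $\mathsf E_m[\Lambda_1]=o(1)$. Also, $\mathsf E_m[\Lambda_2]\le1+n_1\mathsf E[\Theta]$.

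*The term $\Lambda_3$.* Let $\xi(x)=x+r_m^2\Theta^2/x$, and take $x=\max\{n_2,\lceil r_m\hat\Theta\rceil\}+n_0$. On the event in question, $\tau+n_0=\min\{x,\bar N\}$. We claim that
$$
e_m(\tau)\le\xi(x)-2r_m\Theta .
$$
For $x\le\bar N$, this follows from $c_m(\Theta)\ge2r_m\Theta$. For $x>\bar N\ge r_m\Theta$, use in addition that $\xi(\bar N)\le\xi(x)$. In the remaining case, $e_m(\tau)=0$. Since $x\ge r_m\hat\Theta$, the claim gives
$$
\Lambda_3\le r_m\frac{(\hat\Theta-\Theta)^2}{\hat\Theta}+1+n_0+n_2\mathbf 1_{\{r_m\hat\Theta<n_2\}}.
$$
The first term has mean $2r_m\mathsf E[\Theta]/(n_2-3)$. The last has mean at most $n_2^3r_m^{-2}\mathsf E[\hat\Theta^{-2}]$, and $\mathsf E[\hat\Theta^{-2}]$ is bounded. Thus $\mathsf E_m[\Lambda_3]=O(\varepsilon^{-1/4})$.

*The term $\Lambda_4$.* On $\{\sigma<\infty,\tau<N,\delta=m\}$, we have $\tau\ge n_1s^2$ and $|\bar X_\tau-A_m|\ge d/2$. So either $s^2\le\Theta/2$, or $|\bar Z_n|\ge d/(2\sqrt\Theta)$ for some $n\ge n_1\Theta/2$. Given $\Theta$, this has probability at most $Ce^{-n_1/C}$, uniformly in $\Theta$. This part of $\Lambda_4$ therefore has mean $o(1)$. By Lemma 3.3(ii), the part with $\tau=N$ contributes at most $(1+o(1))T$ after averaging over $m$.

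Finally, average (C.1) over $m$ and apply Lemma 3.2(ii). Since $\varepsilon^{-1/4}=o(R)$, the upper bound follows. ∎

## Appendix D. Proof of Theorem 4.2

We modify an arbitrary policy in each direction. All estimates are uniform in that policy.

**Removing the horizon.** Take a policy with horizon $N$. Fix $\eta>0$, and let $\mathcal E=\{X_1^2>\eta N\}$. Outside $\mathcal E$, keep the policy. On $\mathcal E$, take $N$ samples and compute the sample variance $s^2$ of $X_2,\dots,X_N$. Then take $\lceil s^2/\varepsilon\rceil$ further samples, and decide for a symbol farthest from the mean of these further samples.

Given the hypothesis, $\Theta$ and $X_1$, this decision is correct with probability at most
$$
P(s^2\le\Theta/2)+2e^{-d^2/(16\varepsilon)}\le Ce^{-1/(C\varepsilon)} .
$$
For large $N$, the event $\mathcal E$ implies $\Theta Z_1^2>\eta N/4$. Hence $\mathsf E[\Theta^i;\mathcal E]=O(N^{i-a})$ for $i=0,1,2$. The expected new loss on $\mathcal E$ is at most
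$$
\bigl(N+1+\max_m\lambda_m\bigr)P(\mathcal E)+\frac{\mathsf E[\Theta;\mathcal E]}{\varepsilon}+\frac{Ce^{-1/(C\varepsilon)}}{\varepsilon^2N}\mathsf E[\Theta^2;\mathcal E]=O(\varepsilon^{-1}N^{1-a})=o(T).
$$

Next, $P_m(\mathcal E^c\mid\Theta)\le\sqrt{\eta N/\Theta}$. By (3.1) and Lemma 3.3(i), the expected old loss on $\mathcal E$ is at least
$$
\frac1{\bar N}\,\mathsf E\Bigl[\Theta^2\Bigl(\psi_w(\Theta/N)-\sqrt{\eta N/\Theta}\,\sum_mw_m\Bigr)^+\Bigr].
$$
With $\tilde w=\lim\varepsilon^2w$, (B.1) and Fatou's lemma give
$$
\liminf\frac{J_N-J_\infty}{T}\ge\frac{C_0}{W(\tilde w)}\int_0^\infty v^{1-a}\Bigl(\psi_{\tilde w}(v)-\sqrt{\eta/v}\,\sum_m\tilde w_m\Bigr)^+\mathrm dv .
$$
As $\eta\to0$, the right side increases to one.

**Imposing the horizon.** Choose $\gamma\in(0,1)$ such that eventually $\lambda_m\le2(1-\gamma)\bar N$ for all $m$. Let $n'=\lfloor\gamma N/4\rfloor$, so that eventually $n'+n_0\le\gamma\bar N/2$. Two pathwise facts about (3.1) hold under $\mathrm H_m$, whatever the decision is.

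*(a) If $r_m^2\Theta^2\ge\lambda_m\bar N/2$ and $\tau\ge n'$, then $\Lambda\ge n'+\lambda_m$.*

This is clear for $\delta\ne m$. For $\delta=m$ and $\tau=n'+j$, it follows from
$$
(n'+n_0+j)(\lambda_m-j)\le(n'+n_0)\lambda_m+\lambda_m^2/4\le\lambda_m\bar N/2 .
$$

*(b) If $r_m^2\Theta^2\le(1+\gamma)\lambda_m\bar N/2$ and $\tau\ge N$, then $\Lambda\ge N+r_m^2\Theta^2/\bar N$.*

The assumption gives $r_m^2\Theta^2/\bar N\le\lambda_m$, which settles the case $\delta\ne m$. It also gives $r_m\Theta\le\bar N$. Hence $x+r_m^2\Theta^2/x$ increases for $x\ge\bar N$, which settles the case $\delta=m$.

Now take an untruncated policy, and follow it up to time $n'$. If it has not stopped, let $s^2=s_{n'}^2$, and let $A_k$ be a symbol nearest to $\bar X_{n'}$. Apply the first of the following cases that holds.

1. If $s^2>N^{1-1/a}$, follow the policy up to time $N$. If it has not stopped by then, stop and use $\delta^-$.
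2. If $r_k^2s^4>(1+\gamma/2)\lambda_k\bar N/2$, stop at once and decide for an index other than $k$.
3. Otherwise, follow the policy up to time $N$. If it has not stopped by then, stop and decide for $k$.

The new policy never stops later than the old one. Consider the event
$$
\Omega=\bigl\{|\bar Z_{n'}|\le N^{-1/2+1/(4a)},\ \ |s^2/\Theta-1|\le\gamma/10\bigr\}.
$$
It is independent of the hypothesis and of $\Theta$, and $P(\Omega^c)$ decays faster than every power of $N$. The loss never increases by more than $\lambda_m+r_m^2\Theta^2$. So the expected increase on $\Omega^c$ is at most $C\varepsilon^{-2}P(\Omega^c)=o(T)$.

On $\Omega$, in cases 2 and 3, we have $\Theta\le2N^{1-1/a}$. Thus $|\bar X_{n'}-A_m|\le\sqrt2\,N^{-1/(4a)}$, and $k=m$ for large $N$. Moreover,
$$
(1+\gamma/10)^2\le1+\gamma/2\le(1+\gamma)(1-\gamma/10)^2 .
$$
Hence (a) applies in case 2. In case 3, the policy changes only if the old one runs beyond $N$, and then (b) applies. In neither case does the loss increase.

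In case 1, the loss increases by at most $\lambda_m+\mathbf 1_{\{\delta^-=m\}}r_m^2\Theta^2/\bar N$. The ratio $s^2/\Theta$ is independent of $\Theta$ and has a bounded $a$-th moment, so this case has probability $O(N^{1-a})$. By Lemma 3.3(ii), the expected increase is at most
$$
O(\varepsilon^{-1}N^{1-a})+(1+o(1))T=(1+o(1))T .
$$
Therefore $J_N\le J_\infty+(1+o(1))T$. ∎

## Appendix E. Proof of Theorem 5.1

**Infeasibility.** Among events of probability at least $1-\bar\alpha^m$, the integral of $\Theta^2$ is smallest on $\{\Theta\le q_m\}$. By Lemma 3.1, the constraint $\alpha^m\le\bar\alpha^m$ thus implies
$$
\beta^m\ge2\,\mathsf E[\Theta^2;\Theta\le q_m]/\bar N .
$$
This proves the first claim.

**The dual maximizers.** For the second claim, it suffices to consider sequences with $\varepsilon N\to K\in(K_1,\infty]$. For $z=(\lambda,\mu)\ge0$, define the concave function
$$
L_N(z)=J_N(z)-\sum_mp_m(\lambda_m\bar\alpha^m+\mu_m\bar\beta^m).
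$$
On the open orthant, define $L_N^0$ in the same way from $J_N^0$. It is concave and differentiable, with
$$
\frac{\partial L_N^0}{\partial\lambda_m}=p_m\bigl(P(\Theta>y_m)-\bar\alpha^m\bigr),\qquad
\frac{\partial L_N^0}{\partial\mu_m}=p_m\Bigl(\mathsf E\Bigl[\frac{2\Theta^2}{\min\{r_m\Theta,\bar N\}};\Theta\le y_m\Bigr]-\bar\beta^m\Bigr).
$$
Its only stationary point $z^\circ$ is given by $y_m=q_m$ and $r_m=r_m^\circ$. By (5.1), at this point
$$
L_N^0=F_N,\qquad R=R_N,\qquad T=T_N .
$$

Pass to the coordinates $(\varepsilon\lambda,\varepsilon^2\mu)$. In them, $\varepsilon L_N^0$ converges pointwise to a function $\tilde L$ of the same form, with $K$ in place of $\bar N$ and $B_m$ in place of $\bar\beta^m$. Since $K>K_1$, the same computation shows that $\tilde L$ has a unique maximizer $z^*$ in the open orthant. By Theorem 4.1 and $R+T=o(1/\varepsilon)$, the functions $\varepsilon L_N$ also converge to $\tilde L$.

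Pointwise convergence of finite concave functions on an open convex set is locally uniform. So for any small ball around $z^*$, the function $L_N$ is eventually larger at the center than anywhere on the boundary. By concavity, $L_N$ has a maximizer $z_N$ over the closed orthant, and all its maximizers lie in the ball. The same argument applies to $L_N^0$. Thus $z_N$ and $z^\circ$ both form regular sequences, with the same rescaled limit $z^*$.

In particular, $R+T$ at $z_N$ equals $(1+o(1))(R_N+T_N)$. Theorem 4.1 gives
$$
\begin{aligned}
L_N(z_N)&\ge L_N(z^\circ)=F_N+(1+o(1))(R_N+T_N),\\
L_N(z_N)&=L_N^0(z_N)+(1+o(1))(R_N+T_N)\le F_N+(1+o(1))(R_N+T_N).
\end{aligned}
$$

**Strong duality.** It remains to show that $V_N=L_N(z_N)$. By initial randomization, the achievable vectors $(\mathsf E[\tau],\alpha,\beta)$ form a convex set.

Suppose that no policy satisfies all constraints strictly. By separation, there is a nonzero $(\lambda',\mu')\ge0$ such that every policy satisfies
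$$
\sum_mp_m\bigl(\lambda_m'(\alpha^m-\bar\alpha^m)+\mu_m'(\beta^m-\bar\beta^m)\bigr)\ge0 .
$$
Then $z_N+t(\lambda',\mu')$ maximizes $L_N$ for every $t\ge0$. This contradicts the boundedness of the set of maximizers.

So a strictly feasible policy exists. For a convex program with a strictly feasible point and finite value, that value equals the maximum of the Lagrangian dual (Luenberger, 1969, Section 8.6, Theorem 1). Hence $V_N=L_N(z_N)$. ∎

## Appendix F. Proofs of Theorem 5.2 and Corollary 5.1

**Part (i).** We may assume that $\varepsilon N\to K\in(K_2,\infty]$. Let $z_N$ and $z_\infty$ maximize $L_N$ and $L_\infty$. By Appendix E,
$$
J_N(z_\infty)-J_\infty(z_\infty)\le V_N-V_\infty\le J_N(z_N)-J_\infty(z_N).
$$
For both horizons, eventually $r_m^\circ=\varrho_m/\varepsilon$. So both maximizers satisfy $\varepsilon r_m\to\varrho_m$ and $\varepsilon\lambda_m\to2\varrho_mq_m<2K$. Theorem 4.2 applies to each of them, and both bounds equal $(C_\star+o(1))\varepsilon^{-2}N^{1-a}$.

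**Part (ii).** Let $x_m(\theta)=\lim\varepsilon\min\{r_m^\circ\theta,\bar N\}$. Then $x_m\le K$, and (5.1) gives $\mathsf E[2\Theta^2/x_m(\Theta);\Theta\le q_m]=B_m$. By Theorem 5.1,
$$
\varepsilon(V_N-V_\infty)\to\sum_mp_m\Bigl(\mathsf E[x_m(\Theta);\Theta\le q_m]-\tfrac12B_m\varrho_m^2\Bigr).
$$
By the Cauchy–Schwarz inequality, each summand is nonnegative. It vanishes only if $x_m(\theta)=\varrho_m\theta$ on $(0,q_m]$. This is impossible for an index with $\varrho_mq_m=K_2>K$. ∎

**The corollary.** Denote the stated maximum by $N^*$. Pass to a subsequence on which $\varepsilon N^*\to K^*\in[K_2,\infty]$, and let $\eta>0$ be small.

For $N=\lceil(1+\eta)N^*\rceil$, part (i) gives
$$
\limsup\,(V_N-V_\infty)\le(1+\eta)^{1-a}\Delta<\Delta .
$$
Now let $N=\lfloor(1-\eta)N^*\rfloor$. If $K^*=K_2$, part (ii) gives $V_N-V_\infty\to\infty$. If $K^*>K_2$, the maximum defining $N^*$ is eventually its second entry, and part (i) gives
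$$
V_N-V_\infty\to(1-\eta)^{1-a}\Delta>\Delta .
$$
Since $V_N$ is nonincreasing in $N$ and $\eta$ is arbitrarily small, $N_\Delta/N^*\to1$. ∎
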